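# Outlier-Robust PCA-like Algorithms: A Short Proof of the Guarantees, with Two Corrections

Claude

*Autonomous unpublished manuscript*

## 1. Statement of Main Results

This note gives one short argument for the three finite-sample theorems of (Yang & Xu, 2015), cited below as YX.

- Their bound on the subspace error of the output (Theorem 2) is proved in full, with one term removed.
- Their bound for the best stage (Theorem 1) is proved as printed when the sparsity parameter satisfies $\gamma\ge2$. When $\gamma<2$, which forces all candidates to be diagonal, one coefficient $\gamma$ becomes $2$.
- Their expressed variance bound (Theorem 3) is proved, with a smaller sampling error, when $\hat t=t$, when the output has rank one, or when candidates are scored one eigenvector at a time. In general we prove it with the denominator $\hat t/t$ in place of $\mathcal V^+(\hat t/t)$.

Section 5 shows that Theorems 1 and 3 of YX are false without some such correction.

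**Model.** There are $n\ge3$ observations $\mathbf y_i\in\mathbb R^p$. Of these, $t=(1-\rho)n$ are authentic and indexed by $\mathcal Z$, where $\rho<1/2$. The others, indexed by $\mathcal O$, are arbitrary. The authentic ones are independent copies of $\mathbf z=\mathbf A\mathbf x+\mathbf n$, with $\mathbf A\neq0$. The noise $\mathbf n\sim\mathcal N(0,\mathbf I_p)$ is independent of $\mathbf x$. The signal $\mathbf x\in\mathbb R^d$ is centered and isotropic, and $\mathbb P[(\mathbf v^\top\mathbf x)^2\ge u]\le e^{1-u/\theta}$ for all unit vectors $\mathbf v$ and all $u>0$. We write $\hat{\mathbb E}$ for the average over the authentic samples.

Let $\mathcal F(k)=\{\mathbf X:0\preceq\mathbf X\preceq\mathbf I,\ \operatorname{tr}\mathbf X=k\}$, and let $\mathbf\Pi$ project onto the top $k$ eigenvectors of $\mathbf A\mathbf A^\top$. Put
$$H(\mathbf X)=\langle\mathbf A\mathbf A^\top,\mathbf X\rangle,\quad \overline H=H(\mathbf\Pi),\quad \sigma=\|\mathbf A\|_2,\quad \delta=\lambda_k(\mathbf A\mathbf A^\top)-\lambda_{k+1}(\mathbf A\mathbf A^\top).$$
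The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\mathbf\Pi\|_0\le\beta^2\le\gamma^2$.

**Algorithm.** Fix $\mu\ge0$, $\eta\in[0,1]$ and an integer $1\le\hat t\le t$. Start with weights $\alpha_i(1)=1$. Stage $s$ forms $\hat{\mathbf\Sigma}_s=\frac1n\sum_i\alpha_i(s)\mathbf y_i\mathbf y_i^\top$ and calls a PCA-like solver. We use only that the solver returns some $\mathbf X_s\in\mathcal F(k)$ with $\|\mathbf X_s\|_0\le\gamma^2$ and
$$\langle\hat{\mathbf\Sigma}_s,\mathbf X_s\rangle-\mu\|\mathbf X_s\|_1\ge(1-\eta)\big(\langle\hat{\mathbf\Sigma}_s,\mathbf\Pi\rangle-\mu\|\mathbf\Pi\|_1\big).\tag{1}$$
Each positive weight is then updated, with the convention $0/0=1$:
$$\alpha_i(s+1)=\alpha_i(s)\Big(1-\frac{\mathbf y_i^\top\mathbf X_s\mathbf y_i}{\max_{j:\alpha_j(s)>0}\mathbf y_j^\top\mathbf X_s\mathbf y_j}\Big).$$
The run ends when all weights vanish, which takes at most $n$ stages. Let $\overline V(\mathbf X)$ be $1/t$ times the sum of the $\hat t$ smallest values of $\mathbf y_i^\top\mathbf X\mathbf y_i$. The output $\mathbf X^*$ maximizes $\overline V$ among the $\mathbf X_s$.

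**Definition 1.** *For an integrable random variable $Y\ge0$ and a level $b\le1$, the trimmed mean is*
$$T_b(Y)=\min\{\mathbb E[\omega Y]:0\le\omega\le1,\ \mathbb E\omega\ge b\}.$$
*Its empirical version $\hat T_b$ uses $\hat{\mathbb E}$. The tail weights $\mathcal V^-(b)$ and $\mathcal V^+(b)$ are the infimum and supremum of $T_b((\mathbf v^\top\mathbf x)^2)$ over unit vectors $\mathbf v$.*

These are the tail weights of YX, extended by zero to $b<0$. For a parameter $\kappa>0$, write
$$r=\frac{\rho}{1-\rho},\quad a=\frac{\hat t}{t},\quad V_1=\mathcal V^-(1-r/\kappa),\quad V_2=\mathcal V^-(a-r),$$
$$\tau=\max\{1,\tfrac pn\},\quad \varsigma=\max\{1,\tfrac{\log p}{n}\},\quad N=ck\min\{\tau,\gamma\varsigma\},\quad \epsilon=c\theta\sqrt{\tfrac{d\log^3n}{n}}.$$
The letter $c$ denotes large absolute constants. The constants $c_0,\dots,c_4$ may depend on $\theta$, which YX also treat as fixed. "With high probability" (w.h.p.) allows a failure probability of $cn^{-10}$, and a further $cp^{-10}$ in Theorem 1. The bounds below are trivial if $\epsilon>1$, so we assume $\epsilon\le1$.

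The analyses in YX and (Feng et al., 2012) wait for the first stage at which the outliers contribute little. We average over the stages instead.

**Lemma 1.** *Let $\kappa\ge r$. For every data set there is a probability distribution on the stages, with expectation $\mathsf E_s$, and there are numbers $\varrho_s\ge0$ on its support, such that*
$$\sum_{i\in\mathcal O}\alpha_i(s)\mathbf y_i^\top\mathbf X_s\mathbf y_i=\varrho_s\sum_{i\in\mathcal Z}\alpha_i(s)\mathbf y_i^\top\mathbf X_s\mathbf y_i,\qquad \mathsf E_s\varrho_s\le\kappa,\qquad \mathsf E_s\hat{\mathbb E}\,\alpha(s)\ge1-\frac r{2\kappa}.$$

*Proof.* Given in Section 3.1. □

The average loss of authentic weight is half of what the stopping argument allows. By the symmetry of the noise, this factor pays for the noise in the trimmed variance along $\mathbf\Pi$ (Lemma 3). We therefore need no uniform bounds on the largest noisy scores (Lemmas 10 and 11 of YX). The variational form of $T_b$ removes the rearrangement argument and the regularity estimates for the tail weights, and Theorem 2 becomes a corollary of Theorem 3.

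Several ingredients are borrowed. The overall plan of finding a good candidate and comparing it with the output through a uniformly concentrated trimmed variance is from (Xu et al., 2013). The accounting of removed weight is from (Feng et al., 2012). It also underlies later filtering analyses such as (Jambulapati et al., 2020), which treats a different algorithm for one component. Analyzing a random iterate is a familiar device in optimization (Ghadimi & Lan, 2013). Lemma 4 and the handling of the $\ell_1$ penalty follow (Vu et al., 2013).

### 1.1. Upper Bounds on the Subspace Distance

In this subsection $\delta>0$ and $\log p\le n$. Let $B=\kappa+1-V_1+\eta+4\epsilon$. To state the bounds of YX, put $\epsilon_0=c_0\sqrt{(\log p)/n}$, $\epsilon_1=c_1\sqrt{p/n}$, $\epsilon_2=c_3(d\log^3n/n)^{1/4}$, $w=\epsilon_0(\sigma^2+1)$, and
$$R(\mu)=\begin{cases}8(\gamma[w-\mu]_++\mu\beta)/\delta,&\mu>0,\\ \min\big\{8\gamma w/\delta,\ 2\sqrt{\epsilon_1k(\sigma^2+1)/\delta}\big\},&\mu=0,\end{cases}$$
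$$f(x)=\min\{2x\sigma^2+c_4\tau,\ \gamma x\sigma^2+c_4\gamma(d\sigma+1)\},$$
$$B_0=c_2(\sigma^2+1),\qquad B_1=\inf_{2\rho<\kappa\le1}(\kappa+1-V_1)+\epsilon_0+\epsilon_2,$$
$$B_2=R(\mu)+\sqrt{k\,(f(B_1)+\eta\beta B_0)/\delta},\qquad B_3=2-\mathcal V^-(a)-V_2+\epsilon_2.$$

**Theorem 1.** *For each $\kappa\in(2\rho,1]$, w.h.p. some stage $s\le n$ satisfies*
$$\|\mathbf X_s-\mathbf\Pi\|_F\le R(\mu)+\sqrt{(2B\overline H+10k)/\delta}.\tag{2}$$
*In particular, if $\gamma\ge2$, then w.h.p. $\|\mathbf X_s-\mathbf\Pi\|_F\le B_2$ for some $s\le n$.*

*Proof.* Given in Section 3.2. □

The second assertion is Theorem 1 of YX. In (2), the square root no longer involves $\tau$ or $\gamma$.

**Theorem 2.** *For every $\gamma$, w.h.p.*
$$\|\mathbf X^*-\mathbf\Pi\|_F\le\sqrt{2\,[\,dB_2\sigma^2+kf(B_3)\,]/\delta}.$$

*Proof.* Given in Section 3.3. □

Theorem 2 of YX has an additional nonnegative term $kB_4\sigma^2$ inside the brackets.

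### 1.2. Lower Bound on the Expressed Variance

Let $\mathbf P$ project onto the top $k$ eigenvectors of $\mathbf X^*$. The expressed variance is $\mathrm{E.V}=H(\mathbf P)/\overline H$. Put $\chi=\max\{1-\lambda_k(\mathbf X^*),\lambda_{k+1}(\mathbf X^*)\}$.

**Theorem 3.** *We always have $\mathrm{E.V}\ge H(\mathbf X^*)/\overline H-\chi$. For each $\kappa>0$, w.h.p.*
$$D\,\frac{H(\mathbf X^*)}{\overline H}\ge\frac{(1-\eta)V_1V_2}{1+\kappa}-9\sqrt{\frac N{\overline H}}-4\epsilon-\frac{2(1-\eta)\mu\beta\sqrt k}{\overline H}\tag{3}$$
*holds with $D=a$. It holds with $D=\mathcal V^+(a)$ in each of the following cases:*

1. *$\hat t=t$.*
2. *$\mathbf X^*$ has rank one.*
3. *The output is instead chosen to maximize $\sum_j\lambda_j\overline V(\mathbf w_j\mathbf w_j^\top)$, where $\sum_j\lambda_j\mathbf w_j\mathbf w_j^\top$ is a spectral decomposition of the candidate.*

*Proof.* Given in Section 4. □

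For $\hat t\ge n/2$ we have $\mathcal V^+(a)\ge\mathcal V^+(1/2)$, which is positive under the assumptions of YX. Dividing (3) by $D=\mathcal V^+(a)$ and weakening $\epsilon$ to $\sqrt\epsilon$ then gives their Theorem 3. For projections, the rule in case 3 is the one used in (Xu et al., 2013) and (Feng et al., 2012).

## 2. Concentration Results

We use three textbook inequalities. Let $g(x)=\max\{x,\sqrt x\}$.

- **(a)** (Corollary 2.8.3, (Vershynin, 2018)) If $\|Y\|_{\psi_1}\le K$, then $|\hat{\mathbb E}Y-\mathbb EY|\le cKg(u/t)$ with probability at least $1-2e^{-u}$.
- **(b)** (Theorem 4.6.1, (Vershynin, 2018)) If $\mathbf u\in\mathbb R^j$ is centered and isotropic with $\|\mathbf u\|_{\psi_2}^2\le K$, then $\|\hat{\mathbb E}\mathbf u\mathbf u^\top-\mathbf I\|_2\le cKg((j+u)/t)$ with probability at least $1-2e^{-u}$.
- **(c)** (Vapnik & Chervonenkis, 1971) With probability at least $1-n^{-10}$, every half-space of $\mathbb R^d$ has empirical frequency within $c\sqrt{d\log n/n}$ of its probability.

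We also need three properties of $T_b$, which hold equally for $\hat T_b$. The first is the formula of (Rockafellar & Uryasev, 2000):
$$T_b(Y)=\max_{0\le h\le\infty}\{\mathbb E\min(Y,h)-(1-b)h\},\qquad 0\cdot\infty=0.\tag{4}$$
Indeed, $\omega Y+(1-\omega)h\ge\min(Y,h)$. Equality holds if $h$ is a $b$-quantile and $\omega$ selects the lowest $b$ of the probability mass.

Second, $T_b$ is a minimum of linear functionals, so it is positively homogeneous and superadditive. Third, Minkowski's inequality for each fixed $\omega$ gives
$$\Big|\sqrt{T_b(\|\mathbf u+\mathbf u'\|^2)}-\sqrt{T_b(\|\mathbf u\|^2)}\Big|\le\sqrt{\mathbb E\|\mathbf u'\|^2}.\tag{5}$$

### 2.1. The Isotropic Signal

**Lemma 2.** *W.h.p., for all $b\in[0,1]$ and all $\mathbf M\succeq0$,*
$$(\mathcal V^-(b)-\epsilon)\operatorname{tr}\mathbf M\le\hat T_b(\mathbf x^\top\mathbf M\mathbf x)\le(b+\epsilon)\operatorname{tr}\mathbf M.$$
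*If $\operatorname{rank}\mathbf M\le1$, the upper bound improves to $(\mathcal V^+(b)+\epsilon)\operatorname{tr}\mathbf M$.*

*Proof.* Let $Y=(\mathbf v^\top\mathbf x)^2$ with $\|\mathbf v\|=1$. We claim that $|\hat{\mathbb E}\min(Y,h)-\mathbb E\min(Y,h)|\le\epsilon$ for all $\mathbf v$ and $h$.

We have $\min(Y,h)=\int_0^h\mathbf 1\{Y>u\}\,du$, and $\{Y>u\}$ is a union of two disjoint half-spaces. So by (c), the difference is at most $\epsilon/4$ for $h\le h_0=\theta\log n$. Moreover $\mathbb E\min(Y,h_0)\ge1-e\theta/n\ge1-\epsilon/4$, and $\hat{\mathbb E}Y\le1+\epsilon/2$ by (b). Hence for $h>h_0$ both means lie in $[1-\epsilon/2,1+\epsilon/2]$, which proves the claim.

By (4), $|\hat T_b(Y)-T_b(Y)|\le\epsilon$. This settles rank one. The general lower bound follows by diagonalizing $\mathbf M$ and using superadditivity. The general upper bound follows by taking $\omega\equiv b$. □

### 2.2. The Noisy Samples

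Let $\mathbf\Sigma=\mathbf A\mathbf A^\top+\mathbf I$. Isotropy forces $\theta\ge1/2$, so $\|\mathbf v^\top\mathbf z\|_{\psi_2}^2\le c\theta\,\mathbf v^\top\mathbf\Sigma\mathbf v$ for all $\mathbf v$.

**Lemma 3.** *Let $S=\|\mathbf\Pi\mathbf z\|^2$ and fix $m\in[0,1]$. W.h.p.,*
$$\hat{\mathbb E}S\le(1+\epsilon)(\overline H+k),\qquad \hat T_{1-m/2}(S)\ge\mathcal V^-(1-m)\overline H-\epsilon(\overline H+k).$$

*Proof.* Put $Y=\|\mathbf\Pi\mathbf A\mathbf x\|^2$, and let $h$ attain the maximum in (4) for $T_{1-m}(Y)$. The variable $S'=\|\mathbf\Pi(\mathbf A\mathbf x-\mathbf n)\|^2$ has the same law as $S$, and $S+S'\ge2Y$. Therefore $\min(S,2h)+\min(S',2h)\ge2\min(Y,h)$, and
$$\mathbb E\min(S,2h)-\tfrac m2\cdot2h\ \ge\ \mathbb E\min(Y,h)-mh\ =\ T_{1-m}(Y)\ \ge\ \mathcal V^-(1-m)\overline H.$$
The last step is superadditivity.

Now $\mathbb ES=\overline H+k$ and $\|S\|_{\psi_1}\le c\theta(\overline H+k)$. Apply (a) with $u=10\log n$ to the two variables $S$ and $\min(S,2h)$, and then use (4) for $\hat T_{1-m/2}$. □

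Two further estimates are direct applications of (a) and (b). First, w.h.p. the matrix $\hat{\mathbb E}\mathbf n\mathbf n^\top$ has operator norm at most $c\tau$ (take $u=n$). Its diagonal entries, and hence all its entries, are at most $c\varsigma$ in modulus (take $u=n+\log p$). Since $\operatorname{tr}\mathbf X_s=k$ and $\|\mathbf X_s\|_1\le\gamma\sqrt k$,
$$\hat{\mathbb E}\,\mathbf n^\top\mathbf X_s\mathbf n\le N\quad\text{for all }s.\tag{6}$$

Second, let $\mathbf W=\hat{\mathbb E}\mathbf z\mathbf z^\top-\mathbf\Sigma$ and suppose $\log p\le n$. Apply (a) to each entry with $u=12\log p$, and (b) to $\mathbf\Sigma^{-1/2}\mathbf z$ with $u=10p$. With probability at least $1-cp^{-10}$,
$$\|\mathbf W\|_\infty\le w/3,\qquad\text{and}\qquad\|\mathbf W\|_2\le\epsilon_1(\sigma^2+1)\ \text{ if }p\le n.\tag{7}$$
Only Theorem 1 uses (7).

## 3. Proofs for Section 1.1

**Lemma 4.** (Lemma 3.1, (Vu et al., 2013)) *Every $\mathbf X\in\mathcal F(k)$ satisfies $\|\mathbf X-\mathbf\Pi\|_F^2\le2k$ and $\frac\delta2\|\mathbf X-\mathbf\Pi\|_F^2\le\overline H-H(\mathbf X)$. In particular $H(\mathbf X)\le\overline H$.*

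*Proof.* In an ordered eigenbasis of $\mathbf A\mathbf A^\top$, let $\ell=\sum_{j\le k}(1-X_{jj})=\sum_{j>k}X_{jj}\le k$. Then $\overline H-H(\mathbf X)\ge\delta\ell$. Since $\operatorname{tr}\mathbf X^2\le k$, also $\|\mathbf X-\mathbf\Pi\|_F^2\le2\ell$. □

### 3.1. Proof of Lemma 1

If $r=0$, take $s=1$ and $\varrho_1=0$. Otherwise let $u_s=1-\hat{\mathbb E}\alpha(s)$ be the fraction of authentic weight removed before stage $s$. It increases from $0$ to $1$ during the run.

When $u_{s+1}>u_s$, let $\varrho_s$ be the outlier weight removed at stage $s$ divided by the authentic weight removed. Each point loses weight in proportion to $\alpha_i(s)\mathbf y_i^\top\mathbf X_s\mathbf y_i$, which gives the stated identity. (If all these terms vanish, the identity is trivial.) The outliers have total weight $rt$, so $\sum_s\varrho_s(u_{s+1}-u_s)\le r$.

Draw $U$ uniformly from $[0,r/\kappa)$ and select the stage with $u_s\le U<u_{s+1}$. Stage $s$ has probability at most $(u_{s+1}-u_s)\kappa/r$. Hence $\mathsf E_s\varrho_s\le\kappa$. Also $\mathsf E_su_s\le\mathbb EU=r/(2\kappa)$. □

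All three theorems rest on the following consequence. Write
$$Q(\mathbf X)=\hat{\mathbb E}\,\mathbf z^\top\mathbf X\mathbf z,\qquad G_s=\hat{\mathbb E}[\alpha(s)S]\in[0,Q(\mathbf\Pi)],\qquad \mu'=\mu n/t\in[\mu,2\mu].$$
Multiply (1) by $n/t$. Use Lemma 1 and $\alpha_i\le1$ on the left, and discard the outliers on the right:
$$(1+\varrho_s)Q(\mathbf X_s)-\mu'\|\mathbf X_s\|_1\ge(1-\eta)\big(G_s-\mu'\|\mathbf\Pi\|_1\big).\tag{8}$$
The averaged weights $\omega=\mathsf E_s\alpha(s)$ are admissible in the definition of $\hat T_{1-r/(2\kappa)}(S)$. So Lemma 3 with $m=r/\kappa$ gives, w.h.p.,
$$\mathsf E_sG_s\ge V_1\overline H-\epsilon(\overline H+k).\tag{9}$$

### 3.2. Proof of Theorem 1

Note that $\kappa>2\rho\ge r$. Let $L_s=(1+\varrho_s)Q(\mathbf\Pi)-(1-\eta)G_s$, and fix a stage in the support at which $L_s$ is at most its mean. By Lemmas 1 and 3 and (9),
$$L_s\le(1+\kappa)(1+\epsilon)(\overline H+k)-(1-\eta)V_1\overline H+\epsilon(\overline H+k)\le B\overline H+5k.$$
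Also $\varrho_sQ(\mathbf\Pi)\le L_s\le(1+\kappa)Q(\mathbf\Pi)$, and $Q(\mathbf\Pi)>0$ almost surely. Thus $\varrho_s\le2$, and $\phi=n/(t(1+\varrho_s))$ lies in $[1/3,2]$.

Let $\mathbf\Delta=\mathbf X_s-\mathbf\Pi$. Divide (8) by $1+\varrho_s$, substitute $Q(\mathbf X)=H(\mathbf X)+k+\langle\mathbf W,\mathbf X\rangle$, and apply Lemma 4:
$$\tfrac\delta2\|\mathbf\Delta\|_F^2\le\langle\mathbf W,\mathbf\Delta\rangle+\phi\mu(\|\mathbf\Pi\|_1-\|\mathbf X_s\|_1)+L_s.\tag{10}$$
By (7), $\langle\mathbf W,\mathbf\Delta\rangle\le\phi([w-\mu]_++\mu)\|\mathbf\Delta\|_1$. Sparsity gives
$$\|\mathbf\Delta\|_1\le2\gamma\|\mathbf\Delta\|_F,\qquad\|\mathbf\Delta\|_1+\|\mathbf\Pi\|_1-\|\mathbf X_s\|_1\le2\beta\|\mathbf\Delta\|_F.$$
The second inequality holds because the entries outside the support of $\mathbf\Pi$ cancel. So the right side of (10) is at most $4(\gamma[w-\mu]_++\mu\beta)\|\mathbf\Delta\|_F+L_s$. Solving the quadratic inequality,
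$$\|\mathbf\Delta\|_F\le8(\gamma[w-\mu]_++\mu\beta)/\delta+\sqrt{2L_s/\delta}.$$

It remains to obtain the second option in $R(0)$. If $p\le n$, insert $\langle\mathbf W,\mathbf\Delta\rangle\le2k\|\mathbf W\|_2$ and (7) into (10). If $p>n$, that option exceeds $\sqrt{2k}\ge\|\mathbf\Delta\|_F$. This proves (2).

To compare with $B_2$, choose $\kappa$ attaining the infimum in $B_1$ to within $\epsilon$. Take $c_3$ so large that $\epsilon_2\ge5\sqrt\epsilon\ge5\epsilon$, and take $c_2\ge2$. Then $B\le B_1+\eta$, and since $\beta\ge1$,
$$f(B_1)+\eta\beta B_0\ge\min\big\{2B\sigma^2+c_4\tau,\ \min(\gamma,2)B\sigma^2+c_4\gamma(\sigma+1)\big\}.\tag{11}$$
For $\gamma\ge2$ and $c_4\ge10$, the right side is at least $2B\sigma^2+10$. As $\overline H\le k\sigma^2$, the second assertion follows. □

### 3.3. Proof of Theorem 2

Keep the $\kappa$ chosen for (11). We use (3) with $D=a\le1$; its proof in Section 4 does not depend on Theorems 1 and 2. Put $\zeta=9\sqrt{N/k}/\sigma$. We have
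$$1-\frac{(1-\eta)V_1V_2}{1+\kappa}\le\eta+\kappa+(1-V_1)+(1-V_2),$$
and $\overline H-H(\mathbf X^*)\le\overline H\le k\sigma^2$. So Lemma 4 and (3) give
$$\tfrac\delta2\|\mathbf X^*-\mathbf\Pi\|_F^2\le(1-V_2)k\sigma^2+2\mu\beta\sqrt k+k\sigma^2\min\{1,B+\zeta\}.$$

We bound the three terms using $k\le d$ and $\delta\le\sigma^2$. The first is at most $kf(B_3)$, and the second is at most $d\sigma^2R(\mu)$. For the third, $N/k=c\min\{\tau,\gamma\}$ because $\log p\le n$. Hence, for large $c_4$, (11) yields
$$\min\{1,B+\zeta\}^2\le\min\{2B+2\zeta^2,\ B+\zeta\}\le\frac{f(B_1)+\eta\beta B_0}{\sigma^2}\le\frac{(B_2-R(\mu))^2}{k}.$$
So the third term is at most $d\sigma^2(B_2-R(\mu))$. Adding the three bounds proves the theorem. □

## 4. Proofs for Section 1.2

The right side of (3) is nonpositive if $\kappa<r$ or $N>\overline H$. We therefore assume $\kappa\ge r$ and $k\le N\le\overline H$, and work on the event where Lemma 2, (6) and (9) hold.

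### 4.1. Step 1: A Good Candidate

Let $\mathbf X$ maximize $Q$ among the candidates. Average (8), using (9) and $\|\mathbf\Pi\|_1\le\beta\sqrt k$:
$$(1+\kappa)Q(\mathbf X)\ge(1-\eta)\big(V_1\overline H-\epsilon(\overline H+k)-2\mu\beta\sqrt k\big).$$
By (5), (6) and Lemma 2 with $b=1$,
$$Q(\mathbf X)\le\big(\sqrt{(1+\epsilon)H(\mathbf X)}+\sqrt N\big)^2\le H(\mathbf X)+\epsilon\overline H+4\sqrt{N\overline H}.$$
Since $\epsilon k\le\sqrt{N\overline H}$, we obtain
$$H(\mathbf X)\ge\frac{(1-\eta)V_1}{1+\kappa}\overline H-2\epsilon\overline H-5\sqrt{N\overline H}-2(1-\eta)\mu\beta\sqrt k.\tag{12}$$

### 4.2. Step 2: The Selected Candidate

Among any $\hat t$ observations, at least $\hat t-rt$ are authentic. So every $\mathbf K\succeq0$ satisfies
$$\hat T_{a-r}(\mathbf z^\top\mathbf K\mathbf z)\le\overline V(\mathbf K)\le\hat T_a(\mathbf z^\top\mathbf K\mathbf z).$$
By (5) and Lemma 2 with $\mathbf M=\mathbf A^\top\mathbf K\mathbf A$,
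$$\sqrt{[V_2-\epsilon]_+H(\mathbf K)}-\sqrt{\hat{\mathbb E}\,\mathbf n^\top\mathbf K\mathbf n}\ \le\ \sqrt{\overline V(\mathbf K)}\ \le\ \sqrt{(D+\epsilon)H(\mathbf K)}+\sqrt{\hat{\mathbb E}\,\mathbf n^\top\mathbf K\mathbf n}.\tag{13}$$
Here $D=a$ is always allowed. So is $D=\mathcal V^+(a)$ if $a=1$ or $\mathbf K$ has rank one. In case 3, apply (13) to each $\lambda_j\mathbf w_j\mathbf w_j^\top$ and use the Euclidean triangle inequality over $j$. This gives (13) for the modified score with $D=\mathcal V^+(a)$.

Put $x=\sqrt{[V_2-\epsilon]_+H(\mathbf X)}$ and $y=\sqrt{(D+\epsilon)H(\mathbf X^*)}$. The score of $\mathbf X^*$ is at least that of $\mathbf X$, so (13) and (6) give $x-y\le2\sqrt N$. Hence $x^2-y^2\le2x(x-y)\le4\sqrt{N\overline H}$, and
$$DH(\mathbf X^*)\ge V_2H(\mathbf X)-2\epsilon\overline H-4\sqrt{N\overline H}.$$
Substituting (12) and using $V_2\le1$ proves (3).

### 4.3. Step 3: Rounding

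Write $\mathbf X^*=\sum_j\lambda_j\mathbf w_j\mathbf w_j^\top$ with decreasing eigenvalues, and let $\mathbf K=\sum_{j>k}\lambda_j\mathbf w_j\mathbf w_j^\top$. Then $0\preceq\mathbf K\preceq\chi\mathbf I$ and $\operatorname{tr}\mathbf K=\sum_{j\le k}(1-\lambda_j)\le\chi k$. So $\mathbf K\preceq\chi\mathbf X'$ for some $\mathbf X'\in\mathcal F(k)$, and $H(\mathbf K)\le\chi\overline H$ by Lemma 4. Since $\mathbf X^*\preceq\mathbf P+\mathbf K$, we get $H(\mathbf P)\ge H(\mathbf X^*)-\chi\overline H$. This completes the proof of Theorem 3. □

## 5. Why the Corrections Are Needed

The proofs above do not use this section. In both examples $\mu=\eta=0$, the law of $\mathbf x$ is fixed, and $\sigma=n\to\infty$. All assertions hold with probability tending to one. Both laws satisfy the condition of YX that no marginal has mass $1/2$ or more at zero.

### 5.1. The Denominator in Theorem 3

The upper bound in Theorem 8 of YX in effect uses one ordering of the samples for all directions. This is not valid beyond rank one, and their Theorem 3 fails even for standard PCA.

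Fix a small $q>0$, an integer $k>128/q^2$, and $p=d=2k$. Let
$$\mathbf x=(\sqrt{1+q\xi}\,\mathbf g,\ \mathbf g'),\qquad\mathbf A=\sigma\operatorname{diag}\big(\mathbf I_k,\sqrt{1-q/2}\,\mathbf I_k\big),$$
where $\xi$ is a fair sign and $\mathbf g,\mathbf g'\sim\mathcal N(0,\mathbf I_k)$, all independent. Take $\hat t=\lfloor n/2\rfloor+1$. Place one outlier on each of the last $k$ coordinate axes, so far out that $\mathbf X_1=\mathbf I-\mathbf\Pi+o(1)$. Then $r\to0$ and $a\to1/2$. All candidates are projections, so $\chi=0$.

*The printed bound.* Each marginal of $\mathbf x$ has the law of $\sqrt{1+q'\xi}\,Z$, with $Z\sim\mathcal N(0,1)$ and $0\le q'\le q$. The map $u\mapsto\mathbb E\min(uZ^2,h)$ is concave, and smooth near $1$. Apply Jensen's inequality in (4) for the upper bound. For the lower bound, use Taylor's formula with $h$ the median of $Z^2$. This gives, uniformly in $k$,
$$T_{1/2}(Z^2)-O(q^2)\le\mathcal V^-(1/2)\le\mathcal V^+(1/2)\le T_{1/2}(Z^2).$$
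With $\kappa=q^2$, Theorem 3 of YX therefore asserts $\mathrm{E.V}\ge1-O(q^2)-o(1)$.

*The actual output.* Since $\mathbb E\big|\|\mathbf g'\|^2-k\big|\le\sqrt{2k}$,
$$\overline V(\mathbf X_1)/\sigma^2\ge(1-q/2)k/2-\sqrt{2k}-o(1).$$
Now keep the authentic samples with $\xi=-1$, adding or dropping $o(n)$ samples to reach $\hat t$. This shows, uniformly over $\mathbf X\in\mathcal F(k)$,
$$\overline V(\mathbf X)/\sigma^2\le(1-q/2)k/2-(q/4)\langle\mathbf\Pi,\mathbf X\rangle+o(1).$$
Thus $\langle\mathbf\Pi,\mathbf X^*\rangle\le4\sqrt{2k}/q+o(1)<k/2$, and
$$\mathrm{E.V}=1-\tfrac q2\big(1-\langle\mathbf\Pi,\mathbf X^*\rangle/k\big)\le1-q/4.$$
For small $q$ this contradicts the printed bound.

### 5.2. The Case $\gamma=1$ of Theorem 1

The proof in YX yields a factor $2$ in front of the square root in $B_2$, which their statement omits. Theorem 1 above shows that the omission is harmless for $\gamma\ge2$. For $\gamma=1$ it is not.

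Let $p=d=2$, $k=1$ and $\mathbf A=\sigma\operatorname{diag}(1,1/2)$. Let the solver choose between $\mathbf\Pi=\mathbf e_1\mathbf e_1^\top$ and $\mathbf e_2\mathbf e_2^\top$. Give $\mathbf x$ independent fair signs, with $(x_1^2,x_2^2)=(99,50)$ with probability $0.01$ and $(1/99,50/99)$ otherwise. Take $\rho=0.1$, with every outlier at $(0,\sigma\sqrt{12.5})$. Call the outliers and the rare samples *large*, and the remaining samples *small*.

Stage 1 returns $\mathbf e_2\mathbf e_2^\top$, because $1/4+12.5/9>1$. While any large point survives, this output multiplies the large weights by $o(1)$ and the small weights by at least $0.9$. So the small points dominate the covariance from stage 2 on. Each of them has $y_2^2-y_1^2\ge0.1\sigma^2$. By induction, every stage returns $\mathbf e_2\mathbf e_2^\top$, and $\|\mathbf X_s-\mathbf\Pi\|_F=\sqrt2$ for all $s$.

On the other hand, $\kappa=1/4$ gives $B_1\le5/4+o(1)$. Since $\delta=3\sigma^2/4$, we get $B_2\le\sqrt{5/3}+o(1)<\sqrt2$.

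## References

Feng, J., Xu, H., and Yan, S. Robust PCA in high-dimension: A deterministic approach. In *International Conference on Machine Learning*, 2012.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Jambulapati, A., Li, J., and Tian, K. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In *Advances in Neural Information Processing Systems*, 2020.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vu, V. Q., Cho, J., Lei, J., and Rohe, K. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems*, 2013.

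Xu, H., Caramanis, C., and Mannor, S. Outlier-robust PCA: The high-dimensional case. *IEEE Transactions on Information Theory*, 59(1):546–572, 2013.

Yang, W. and Xu, H. A unified framework for outlier-robust PCA-like algorithms. In *International Conference on Machine Learning*, PMLR 37:484–493, 2015. Theorem and lemma numbers refer to the supplementary material.
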